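# A Short Proof of the Oracle Inequality for Adaptive Stratified Monte-Carlo Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integration of a noisy function from $n$ evaluations, when both the strata and the allocation of the samples must be learnt. The main theorem of Carpentier and Munos (2013) states that their algorithm MC-ULCB competes with every partition of a dyadic hierarchy. We give a short proof, for the same algorithm and the same explicit constant. The printed statement needs three corrections, and we show by examples that it fails without each of them. We also give a lighter algorithm, with no penalised model selection, whose analysis is shorter still. It obeys the same bound without the additional logarithmic factor, which answers a question of that paper.

## 1 Introduction

A learner wants to integrate a noisy function $F$ and may evaluate it at $n$ points, chosen one after the other. In stratified sampling, the domain is cut into strata that are sampled separately. An oracle would give each stratum a share of the budget proportional to its measure times its standard deviation (Neyman, 1934).

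The learner has to estimate these standard deviations. For a fixed partition, this was studied by Etoré and Jourdain (2010) and by Carpentier and Munos (2011), who introduced the algorithm MC-UCB. With $K$ strata of equal measure, the minimax price of learning is of order $K^{1/3}n^{-4/3}$, up to logarithms (Carpentier and Munos, 2012). Refining the partition therefore improves the oracle but makes it harder to imitate.

Several methods learn the partition too, for instance those of Etoré et al. (2011) and Pettersson and Krumscheid (2021). The closest work is Carpentier and Munos (2013), cited below as [CM]. Its Theorem 2 says that MC-ULCB nearly achieves the best trade-off over all partitions of a dyadic tree. The proof goes through thirteen lemmas, and we know of no other proof.

**Contributions:**

- We prove the theorem for MC-ULCB, in the corrected form explained in Section 2.4 (Theorem 1). The proof consists of a product inequality, a deviation bound and five deterministic steps. Its only external ingredient is Bernstein's inequality.
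- One correction accounts for a rounding loss that MC-ULCB really incurs. We give a variant that has no such loss and has a smaller constant (Theorem 2). Its analysis uses a single potential function.

Section 2 sets up the problem and recalls the statement of [CM]. Section 3 presents the algorithms and results. Appendices A–C prove Theorem 1, Appendix D proves Theorem 2, and Appendix E contains the counterexamples.

## 2 Preliminaries

### 2.1 The function

Let $(\mathcal X,\nu)$ be a probability space. An evaluation of $F$ at $p$ returns $g(p)+s(p)\upsilon$. Given $p$, the noise $\upsilon$ is independent of the past, with mean $0$ and variance $1$ (we set $\upsilon=0$ if $s(p)=0$). The goal is to estimate $\int g\,d\nu$.

**Assumption 1.** There are known $f=f_{\max}>0$ and $b>0$ such that $|g|\le f$, $0\le s\le f$ and, at every point,
$$\mathbb E\,e^{\lambda(\upsilon^2-1)}\le \exp\Big(\frac{\lambda^2}{2(1-\lambda b)}\Big)\qquad\text{for }0\le\lambda<1/b .$$

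This is part of Assumption 1 of [CM]. We do not need the rest.

### 2.2 Notations for the hierarchical partitioning

**Assumption 2.** We are given an infinite binary tree of measurable sets with root $o=\mathcal X$, in which each node is the disjoint union of two children of equal measure.

A *partition* is a finite partition of $\mathcal X$ into nodes. For a node $x$, let $w_x=\nu(x)$. Let $\mu_x$ and $\sigma_x^2\le 2f^2$ be the mean and variance of an evaluation at a point drawn from $\nu(\cdot\mid x)$. We exclude the trivial case $\sigma_o=0$. Put
$$a_x=w_x\sigma_x,\qquad e_x=\frac{w_x^{2/3}}{n^{1/3}},\qquad \Sigma_{\mathcal N}=\sum_{x\in\mathcal N}a_x,\qquad W_{\mathcal N}=\sum_{x\in\mathcal N}w_x^{2/3},\qquad E_{\mathcal N}=\sum_{x\in\mathcal N}e_x .$$
Refining $\mathcal N$ increases $E_{\mathcal N}$. If $y,y'$ are the children of $x$, the law of total variance gives
$$w_y\sigma_y^2+w_{y'}\sigma_{y'}^2\le w_x\sigma_x^2,\qquad\text{that is,}\qquad 2(a_y^2+a_{y'}^2)\le a_x^2. \tag{1}$$

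### 2.3 Pseudo-risk and oracle allocation

Let $T_x$ be the number of samples that an algorithm places in $x$. On a partition $\mathcal N$ whose strata are all sampled, the stratified estimate is $\sum_{x\in\mathcal N}w_x\hat\mu_x$, where $\hat\mu_x$ is the empirical mean in $x$. Its *pseudo-risk* is
$$L(\mathcal N)=\sum_{x\in\mathcal N}\frac{a_x^2}{T_x}.$$
By Cauchy–Schwarz, $L(\mathcal N)\ge\Sigma_{\mathcal N}^2/n$, the value of the oracle allocation.

### 2.4 The result of Carpentier and Munos and point of comparison

Fix $\delta\in(0,1)$ and set
$$\ell=\log\frac{4n^2(3f)^3}{\delta},\qquad A=\sqrt{8(1+3b+4f)\ell},\qquad H=\lfloor\log_2((3f)^3n)\rfloor+1 .$$
With $G(u)=(1+1/u)(8u+1)=8u+9+1/u$, the explicit constant in Theorem 2 of [CM] is
$$\bar C=320\sqrt{(1+3b+4f)\ell}\;G(\sigma_o)\log((3f)^3n)\ \ge\ 78(H-1)A\,G(\sigma_o). \tag{2}$$

MC-ULCB explores a tree with set of leaves $\mathcal N^e$, and selects a partition $\mathcal N_n$ in that tree. The theorem asserts that, with probability $1-\delta$,
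$$L_n\le L(\mathcal N_n)\le\inf_{\mathcal N}\Big[\frac{\Sigma_{\mathcal N}^2}{n}+\bar C\,\Sigma_{\mathcal N}\frac{W_{\mathcal N}}{n^{4/3}}+\bar C^2\frac{W_{\mathcal N}^2}{n^{8/3}}\Big]. \tag{3}$$
Equation (1) of [CM] defines $L_n$ as $L(\mathcal N_n)$, which makes the first inequality an identity. Their proof takes $L_n=L(\mathcal N^e)$, and we treat this reading as well.

Three corrections are needed, as Appendix E shows.

**(a) The last exponent.** The power $n^{8/3}$ must be $n^{5/3}$. No algorithm achieves a larger exponent in general. For a fixed noisy function and large $n$, we do recover the second inequality of (3) as printed.

**(b) Rounding.** With $L_n=L(\mathcal N^e)$, the bound fails for MC-ULCB because sample counts are integers. It holds when $T_y$ is replaced by $T_y+1$ on the leaves.

**(c) The scale.** The constant $\bar C$ grows too slowly with $f$ to be valid for all pairs $(f,n)$. We assume
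$$H\ge8,\qquad A\ge16\max(1,f^4). \tag{4}$$
If $f=1$, which the learner can always arrange by dividing $F$ by $f$, this holds for every $n\ge5$. For any other fixed $f$, it holds for large $n$.

## 3 Algorithm MC-ULCB and a lazy variant

### 3.1 Sampling scheme

The Balanced Sampling Scheme (BSS) of [CM] adds a point to a node $x$ as follows. If $x$ is empty, it draws from $\nu(\cdot\mid x)$. Otherwise it calls itself on the child holding fewer points, with a fair coin for ties.

Imagine BSS run forever from the root, with an evaluation attached to each point. The *sequence of $x$*, written $X_{x,1},X_{x,2},\dots$, lists the evaluations that fall in $x$. By construction, the sequences of two siblings are independent. The sequence of their parent merges them in pairs, and each pair is ordered by an independent fair coin. Both algorithms below only reveal terms of these sequences.

**Lemma 1.** For every node $x$, integer $t\ge0$ and measurable $\phi\ge0$,
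$$\mathbb E\prod_{k\le t}\phi(X_{x,k})\le\big(\mathbb E\,\phi(X_{x,1})\big)^t .$$

Thus Chernoff bounds for independent samples also hold for BSS. Let $\hat\sigma_x(t)$ be the empirical standard deviation, with normalisation $1/t$, of the first $t$ terms of the sequence of $x$.

**Lemma 2.** For every $x$, $t\ge1$ and $\theta>0$, with probability at least $1-4e^{-\theta}$,
$$|\hat\sigma_x(t)-\sigma_x|\le 8f\sqrt{(b+4)\theta/t}.$$

### 3.2 Algorithm MC-ULCB

We restate the algorithm of [CM]. Where their pseudo-code and their proofs differ (the exploration tests, the exploitation index, and the direction of the comparison in their routine BSS-A), we follow the proofs.

Throughout, $y,y'$ denote the children of $x$. Define
$$t_x=\lfloor Ane_x\rfloor,\qquad \hat a_x=w_x\hat\sigma_x(t_x),\qquad \tilde a_x=w_x\hat\sigma_x(2t_y),$$
$$\tilde\Sigma=\hat a_o+\sqrt A\,e_o,\qquad \gamma=(8\tilde\Sigma+1)A,\qquad m=\frac n{4\tilde\Sigma},\qquad P=\gamma\max\{38\sqrt2(1+1/\tilde\Sigma),\,14H\}+\sqrt A .$$
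In the notation of [CM], $\gamma=c\sqrt A$ and $P=C'_{\max}-\sqrt A$.

The root has weight $r_o=\alpha_o=\hat a_o\pm\gamma e_o$. Both signs occur in [CM], and either is allowed here. The other weights are $r_y=\alpha_y r_x/\tilde a_x$, where
$$\alpha_y=\begin{cases}\hat a_y+\gamma e_y&\text{if }\hat a_{y'}-\hat a_y>2\gamma e_y,\\ \hat a_y-\gamma e_y&\text{if }\hat a_y-\hat a_{y'}>2\gamma e_y,\\ \min\{\min(\hat a_y,\hat a_{y'})+\gamma e_y,\ \tilde a_x/2\}&\text{otherwise.}\end{cases}$$
Call $x$ *large* if $\hat a_x\ge6H\gamma e_x$. To *sample* a leaf is to reveal the next term of its sequence. The algorithm stops when the budget is spent.

1. **Exploration.** Start with the single leaf $o$ and sample it $t_o$ times. While some leaf $x$ has $T_x+1<mr_x$, sample it. Split a leaf $x$ as soon as $T_x=2t_y$, provided it is large and has depth less than $H$. The final leaves form $\mathcal N^e$.
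2. **Selection.** Let $\mathcal N_n$ minimise $\sum_{x\in\mathcal N}(\hat a_x+Pe_x)$ over the partitions of the explored tree.
3. **Exploitation.** Let $u_x=\hat a_x+\sqrt A\,e_x$. At each round, choose $x\in\mathcal N_n$ maximising $u_x/T_x$. Descend from $x$ to a leaf, always moving to the child with the larger $r_y/T_y$, and sample that leaf.

The output is the stratified estimate on $\mathcal N^e$.

### 3.3 Main result

**Theorem 1.** Under Assumptions 1 and 2 and condition (4), MC-ULCB satisfies, with probability at least $1-\delta$,
$$\sum_{y\in\mathcal N^e}\frac{a_y^2}{T_y+1}\ \le\ L(\mathcal N_n)\ \le\ \frac1n\inf_{\mathcal N}\Big(\Sigma_{\mathcal N}+\frac{\bar C}3E_{\mathcal N}\Big)^2. \tag{5}$$
In particular,
$$L(\mathcal N_n)\le\inf_{\mathcal N}\Big[\frac{\Sigma_{\mathcal N}^2}{n}+\bar C\,\Sigma_{\mathcal N}\frac{W_{\mathcal N}}{n^{4/3}}+\bar C^2\frac{W_{\mathcal N}^2}{n^{5/3}}\Big]. \tag{6}$$
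If $F,f,b,\delta$ are fixed and $\inf_{\mathcal N}\Sigma_{\mathcal N}>0$ (for instance, if $\int s\,d\nu>0$), the last term of (6) can be deleted for all large $n$.

The proof is in Appendix C.

### 3.4 A lazy variant

The variant attaches a sampling density $\rho_x$ to each node. A child keeps the density of its parent unless the data contradict it.

Rescale $F$ so that $f=1/2$; then $\sigma_x\le1$. Define
$$\Lambda=64(b+4)\log\frac{2n}\delta,\qquad \eta_x=\Big(\frac{\Lambda}{nw_x}\Big)^{1/3},\qquad \tau_x=\Big\lceil\frac{nw_x\eta_x}4\Big\rceil,\qquad U_x=\min\{1,\hat\sigma_x(\tau_x)+\eta_x\}.$$
To *visit* $x$ is to reveal the first $\tau_x$ terms of its sequence. A term already revealed costs nothing. If $\eta_o>1$, use the single stratum $o$ with $n$ samples. Otherwise proceed as follows.

1. Visit $o$ and set $\rho_o=U_o$.
2. Whenever a visited node $x$ has $\rho_x\ge\eta_y$, visit both its children. For each child $y$, set $\rho_y=\rho_x$ if $|U_y-\rho_x|\le5\eta_y$. Otherwise set $\rho_y=U_y$ and call $y$ a *jump*.
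3. Starting from $\{o\}$, split every stratum that has a jump strictly below it, until none is left. Call the result $\mathcal N_n$, and put $K=|\mathcal N_n|$ and $S=\sum_{x\in\mathcal N_n}w_x\rho_x$.
4. In each $x\in\mathcal N_n$, reveal the first $T_x=\lceil(n-K)w_x\rho_x/S\rceil$ terms. Output the stratified estimate on $\mathcal N_n$.

**Theorem 2.** Under Assumptions 1 and 2, for every $n\ge1$, this algorithm uses at most $n$ evaluations. With probability at least $1-\delta$, the pseudo-risk of its output satisfies
$$L(\mathcal N_n)\le\frac1n\inf_{\mathcal N}(\Sigma_{\mathcal N}+C_1E_{\mathcal N})^2,\qquad C_1=200f\Big((b+4)\log\frac{2n}\delta\Big)^{1/3}.$$
Under (4), $C_1\le50A\le\bar C/3$.

The proof is in Appendix D.

### 3.5 Discussion

**Where the proof is shorter.** Lemma 1 replaces the decomposition of a BSS sample into dyadic blocks. The weights $r_x$ telescope, which removes the case-by-case induction and most of the exploration analysis (Lemmas 3–8 of [CM]). A pigeonhole argument removes the separate accounting of strata that exploration may have oversampled (their Lemma 9). Passing to $T+1$ lets one monotonicity argument treat all the splits below $\mathcal N_n$ (their Lemma 11).

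**The logarithmic factor.** The constant $\bar C$ exceeds that of MC-UCB by a factor of order $\log n$, and [CM] ask whether this can be avoided. Theorem 2 shows that it can. That theorem also needs neither correction (b) nor correction (c).

**Origin of the ideas.** BSS, the order in which the phases are analysed, and the use of the last round at which a stratum is chosen are taken from [CM]. So is the idea of keeping the allocation between the uniform and the optimal one, which underlies both theorems. Comparing Laplace transforms with the independent case goes back to Hoeffding (1963). Related negative dependence properties are known for scrambled nets (Wiart et al., 2019). Keeping an estimate until a finer scale contradicts it is in the spirit of Lepski (1990).

## Conclusion

The oracle inequality for MC-ULCB follows from one deviation bound and a few deterministic comparisons. Updating the sampling density lazily makes penalised selection unnecessary and improves the constant. As in [CM], the results concern the pseudo-risk, and we make no claim about the mean squared error.

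---

# Supplementary Material

## A Proof of Lemma 1

Let $\phi_x=\mathbb E\,\phi(X_{x,1})$. Then $\phi_x=(\phi_y+\phi_{y'})/2$, so $\phi_y\phi_{y'}\le\phi_x^2$. We use induction on $t$, for all nodes at once. The cases $t\le1$ are trivial.

Let $k\ge1$. If $t=2k$, each child contributes $k$ terms, and the expectation is at most $(\phi_y\phi_{y'})^k\le\phi_x^t$. If $t=2k+1$, a fair coin assigns the extra term, and the expectation is at most $(\phi_y\phi_{y'})^k(\phi_y+\phi_{y'})/2\le\phi_x^t$. ∎

## B Proof of Lemma 2

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10 and Section 2.4). If $\mathbb E|Z|^k\le\frac12k!\,v\beta^{k-2}$ for all integers $k\ge2$, then
$$\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le\exp\Big(\frac{v\lambda^2}{2(1-\beta|\lambda|)}\Big)\qquad\text{for }|\lambda|<1/\beta .$$
Any centred variable with this bound on its Laplace transform exceeds $\sqrt{2v\theta}+\beta\theta$ in absolute value with probability at most $2e^{-\theta}$.

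**Moments.** At $\lambda=1/(b+2)\le1/2$, Assumption 1 gives $\mathbb Ee^{\lambda\upsilon^2}\le e^{5\lambda/4}\le1+2\lambda$. Expanding the exponential and using $\mathbb E\upsilon^2=1$ (or $\upsilon=0$), we get $\mathbb E\upsilon^{2k}\le k!(b+2)^{k-1}$ for $k\ge1$.

Write $Y=X_{x,1}-\mu_x=d+s\upsilon$, where $d=g-\mu_x$. Then $|d|\le2f$ and $\mathbb E(d^2+s^2)=\sigma_x^2$. With $\beta=4f^2(b+4)$,
$$\mathbb EY^{2k}\le2^{2k-1}\,\mathbb E(d^{2k}+s^{2k}\upsilon^{2k})\le2\,k!\,\beta^{k-1}\sigma_x^2 .$$
So $Y^2$ satisfies Bernstein's condition with $v=4\beta\sigma_x^2$. Moreover, since $e^u\le u+2\cosh u-1$, $4\sigma_x^2\le\beta$ and $(2k)!\ge2^k(k!)^2$,
$$\mathbb Ee^{\lambda Y}\le1+\sum_{k\ge1}\frac{k!\,\beta^k\lambda^{2k}}{(2k)!}\le e^{\beta\lambda^2/2}\qquad\text{for all real }\lambda.$$

**Deviations.** By Lemma 1, these Laplace bounds multiply over the terms $Y_k=X_{x,k}-\mu_x$ as if the terms were independent. Put $\Delta=\sqrt{\beta\theta/t}$. With probability at least $1-4e^{-\theta}$,
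$$\Big|\frac1t\sum_{k\le t}Y_k^2-\sigma_x^2\Big|\le\sqrt8\,\sigma_x\Delta+\Delta^2\qquad\text{and}\qquad\Big(\frac1t\sum_{k\le t}Y_k\Big)^2\le2\Delta^2 .$$
Then $|\hat\sigma_x(t)^2-\sigma_x^2|\le3\sigma_x\Delta+3\Delta^2$. The claim is that $|\hat\sigma_x(t)-\sigma_x|\le4\Delta$. This is clear if $\hat\sigma_x(t)+\sigma_x\le4\Delta$. Otherwise it follows on dividing by $\hat\sigma_x(t)+\sigma_x$. ∎

## C Proof of Theorem 1

### C.1 The event of large probability, and two trivial cases

If the root is never split, then $L(\mathcal N_n)=\sigma_o^2/n$. Since $E_{\mathcal N}\ge e_o$, (5) then follows from
$$\sigma_o\le\bar Ce_o/3. \tag{7}$$
If $Ae_o\ge1$, the initial samples exhaust the budget, and (7) holds by (2). So assume $Ae_o<1$, that is, $n>A^3$.

Since $2^H\le2(3f)^3n$, there are fewer than $4(3f)^3n$ nodes of depth at most $H$. Each has $Ane_x\ge A/(54^{2/3}f^2)\ge1$. Hence $\hat a_x$, and also $\tilde a_x$ at depth less than $H$, uses at least $Ane_x/2$ samples. By the definition of $A$,
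$$8f^2(b+4)\ell\le\max(1,f^2)A^2, \tag{8}$$
and $\max(1,f^2)\le\sqrt A/4$ by (4).

Apply Lemma 2 with $\theta=\ell$ to all these estimates. The total failure probability is at most $32(3f)^3ne^{-\ell}=8\delta/n\le\delta$. On the remaining event $\xi$,
$$|\hat a_x-a_x|,\ |\tilde a_x-a_x|\ \le\ 2A^{3/4}e_x\ \le\ Ae_x\ \le\ \gamma e_x. \tag{9}$$
The rest of the proof is deterministic and takes place on $\xi$.

We have $\tilde\Sigma\le\sigma_o+2$, so $\gamma\le2AG(\sigma_o)$. If the root is not large, then $\sigma_o\le(6H+1)\gamma e_o$, and (7) follows from (2). So assume that the root is large. Then $|\tilde\Sigma-\sigma_o|\le2\gamma e_o\le\tilde\Sigma/24$, and therefore
$$P+6H\gamma\le(20H+1)AG(\tilde\Sigma)\le\tfrac{24}{23}(20H+1)AG(\sigma_o)\le\bar C/3. \tag{10}$$

### C.2 Study of the three phases

**Step 1. The weights telescope.** Let $x$ be split. The empirical version of (1) gives $\hat a_y+\hat a_{y'}\le\tilde a_x$. Also $\tilde a_x\ge2\gamma e_x$, since $x$ is large. In each case of the definition of $\alpha$, it follows that
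$$\alpha_y\ge\gamma e_y,\qquad|\alpha_y-\hat a_y|\le\gamma e_y,\qquad r_y+r_{y'}\le r_x. \tag{11}$$
The first two inequalities also hold at the root.

Since $x$ is large, $|\alpha_x-\hat a_x|\le\hat a_x/(6H)$ and $|\tilde a_x-\hat a_x|\le2\hat a_x/(6H)$. So $\alpha_x/\tilde a_x$ and its inverse are both at least $1-1/(2H)$. For any explored node $z$, the ratio $r_z/\alpha_z$ is the product of $\alpha_x/\tilde a_x$ over the at most $H$ strict ancestors $x$ of $z$. As $(1-1/(2H))^H\ge1/2$,
$$\alpha_z/2\le r_z\le2\alpha_z. \tag{12}$$

**Step 2. Exploration.** Since $m\gamma>2An$, (11) and (12) give $mr_x>Ane_x\ge t_x$. A leaf starts with $t_x$ samples and is sampled only while $T_x+1<mr_x$. Hence
$$T_x\le mr_x\quad\text{throughout exploration}. \tag{13}$$
By (11), this extends from the leaves to all explored nodes. In particular, exploration uses at most $mr_o\le n/2$ samples.

Next, *every large explored node $x$ is split*. Indeed $\sqrt2fw_x\ge a_x\ge5HAe_x$, so $nw_x\ge(A/f)^3$. Thus $x$ has depth less than $H$, and $Ane_x\ge16$, which implies $t_x<2t_y$. Also $\alpha_x\ge5H\gamma e_x$, so
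$$mr_x>5HAne_x\ge\max(2t_y,\,5H). \tag{14}$$
The count of $x$ therefore reaches $2t_y$, and $x$ is split.

**Step 3. Selection.** Put $v_x=\hat a_x+4\gamma e_x$ and $V=\sum_{x\in\mathcal N_n}v_x$. Given any partition $\mathcal N$, replace the strata lying strictly inside a leaf of $\mathcal N^e$ by that leaf. This gives a partition $\mathcal N'$ of the explored tree with $E_{\mathcal N'}\le E_{\mathcal N}$.

A stratum that was kept has $\hat a_x\le a_x+\gamma e_x$. A new stratum is a leaf, so $\hat a_x<6H\gamma e_x$ by Step 2. Using $P\ge4\gamma$, the minimality of $\mathcal N_n$ and (10),
$$V\le\sum_{x\in\mathcal N'}(\hat a_x+Pe_x)\le\Sigma_{\mathcal N}+\frac{\bar C}3E_{\mathcal N}. \tag{15}$$
Comparing $\mathcal N_n$ with $\{o\}$ instead, and using $E_{\mathcal N_n}\ge e_o$, gives $V\le\hat a_o+4\gamma e_o\le\frac{13}{12}\tilde\Sigma$. Hence $M:=n/V\ge3m$.

**Step 4. Exploitation.** From now on, $T$ denotes the final counts. We claim that
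$$T_x\ge Mu_x\qquad\text{for all }x\in\mathcal N_n. \tag{16}$$
Suppose that this fails at $x$, and let $z\in\mathcal N_n$.

- If $z$ is chosen during exploitation, the last such round gives $u_z/(T_z-1)\ge u_x/T_x>1/M$. So $T_z<Mu_z+1\le Mv_z$, because $M(v_z-u_z)\ge m\gamma e_z\ge1$.
- If it is never chosen, then $T_z\le mr_z\le2mv_z<Mv_z$ by (11)–(13).

Summing over $z$ gives $n<MV=n$, a contradiction. This proves (16).

By (9) and Cauchy–Schwarz, $a_x^2\le(\hat a_x+2A^{3/4}e_x)^2\le u_xv_x$. Therefore
$$L(\mathcal N_n)\le\sum_{x\in\mathcal N_n}\frac{v_x}M=\frac{V^2}n .$$
With (15), this is the second inequality of (5).

**Step 5. Below the selected partition.** Let $x$ be a split node in or below $\mathcal N_n$, and put $p_y=r_y/(r_y+r_{y'})\ge r_y/r_x$. We first show that, if $T_x\ge mr_x$, then both children satisfy
$$T_y\ge p_y(T_x-1). \tag{17}$$
If the sibling $y'$ is chosen during exploitation, the last such round gives $r_{y'}/(T_{y'}-1)\ge r_y/T_y$, which rearranges to (17). If not, then $T_{y'}\le mr_{y'}\le p_{y'}T_x$, which also gives (17).

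The hypothesis $T_x\ge mr_x$ always holds. For a split node $x\in\mathcal N_n$, we have $T_x\ge3m\hat a_x$ by (16) and $r_x\le\frac52\hat a_x$ by (12), so $T_x/(mr_x)\ge6/5$. By (17) and (14), this ratio drops by at most $1/(5H)$ per level, and there are at most $H$ levels.

Now put $q=\dfrac{p_y(T_x-1)+1}{T_x+1}$, which lies between $p_y$ and $1/2$. By (17),
$$T_y+1\ge q(T_x+1),\qquad T_{y'}+1\ge(1-q)(T_x+1).$$
In the third case of the definition of $\alpha$, we have $q=1/2$. Otherwise, label the children so that $\hat a_y<\hat a_{y'}$. Then $a_y\le\alpha_y<\alpha_{y'}\le a_{y'}$ by (9), so $a_y/(a_y+a_{y'})\le p_y\le q\le1/2$. The function $q\mapsto a_y^2/q+a_{y'}^2/(1-q)$ is nondecreasing to the right of $a_y/(a_y+a_{y'})$. In every case, (1) gives
$$\frac{a_y^2}{T_y+1}+\frac{a_{y'}^2}{T_{y'}+1}\le\frac{2(a_y^2+a_{y'}^2)}{T_x+1}\le\frac{a_x^2}{T_x+1}.$$
Applying this to each split between $\mathcal N_n$ and $\mathcal N^e$ proves the first inequality of (5).

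### C.3 The expanded bound

Expanding the square in (5) gives (6). Now suppose $\Sigma_*=\inf_{\mathcal N}\Sigma_{\mathcal N}>0$. Applied to a fixed, nearly optimal partition, (5) gives $nL(\mathcal N_n)\le2\Sigma_*^2$ for large $n$. Hence
$$nL(\mathcal N_n)\le\Sigma_{\mathcal N}^2+\bar C\,\Sigma_{\mathcal N}E_{\mathcal N}$$
whenever $\bar CE_{\mathcal N}\ge\Sigma_{\mathcal N}$. When $\bar CE_{\mathcal N}<\Sigma_{\mathcal N}$, the same bound follows from (5), since $\frac23+\frac19<1$. ∎

## D Proof of Theorem 2

Take $f=1/2$, so that $25w_x\eta_x=C_1e_x$. If $\eta_o>1$, the bound is trivial because $L(\{o\})\le1/n$. Otherwise, by induction, every visited node satisfies
$$\eta_x\le\rho_x\le1,\qquad|\rho_x-U_x|\le5\eta_x .$$
In particular $w_x\ge\Lambda/n$. The tree has fewer than $2n/\Lambda\le n/2$ such nodes, so $K\le n/2$. Since $\tau_x\ge\Lambda/(4\eta_x^2)$, Lemma 2 with $\theta=\log(2n/\delta)$ shows that, with probability at least $1-\delta$, all these nodes satisfy
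$$\sigma_x\le U_x\le\sigma_x+2\eta_x .$$
Steps 2 and 3 take place on this event.

**Step 1. The budget.** As $\lceil\tau_x/2\rceil\le\tau_y$, the terms revealed at a node are among those revealed at its children. Let $z\subseteq x\in\mathcal N_n$ be a leaf of the visited tree. Then $\rho_x=\rho_z\ge\eta_z$ and $S\le1$, so
$$T_xw_z/w_x\ge nw_z\eta_z/2\ge\tau_z .$$
The first $T_x$ terms of $x$ include the first $\lfloor T_xw_z/w_x\rfloor$ terms of $z$. So all earlier evaluations are reused, and the total is $\sum_xT_x\le n$.

**Step 2. The potential.** For a visited node, put
$$\Phi_x=w_x\Big(\frac{\sigma_x^2}{\rho_x}+\rho_x\Big)+\frac2n .$$
Since $nS/(n-K)\le S+2K/n$, the inequality of arithmetic and geometric means gives
$$nL(\mathcal N_n)\le\Big(S+\frac{2K}n\Big)\sum_{x\in\mathcal N_n}\frac{w_x\sigma_x^2}{\rho_x}\le\Big(\frac12\sum_{x\in\mathcal N_n}\Phi_x\Big)^2 .$$
It thus suffices to prove that, for every partition $\mathcal N$,
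$$\sum_{x\in\mathcal N_n}\Phi_x\le\sum_{z\in\mathcal N}w_z(2\sigma_z+50\eta_z). \tag{18}$$
At a visited node, $\sigma_x\le\rho_x+5\eta_x$, $\eta_x\le\rho_x$ and $2/n\le w_x\eta_x$. Also $\rho_x\le U_x+5\eta_x$. Hence
$$\Phi_x\le w_x(2\rho_x+36\eta_x),\qquad\rho_x\le\sigma_x+7\eta_x. \tag{19}$$

**Step 3. Comparison with $\mathcal N$.** Two nodes are nested or disjoint, so there are two cases.

*Case 1: $x\in\mathcal N_n$ is a union of strata $z$ of $\mathcal N$.* If $z$ is visited, then $\rho_x=\rho_z\le\sigma_z+7\eta_z$. If it is not, its deepest visited ancestor has density $\rho_x$ and failed the test for visiting its children, so $\rho_x<\eta_z$. In both situations $2\rho_x+36\eta_x\le2\sigma_z+50\eta_z$. By (19), $\Phi_x\le\sum_{z\subseteq x}w_z(2\sigma_z+50\eta_z)$.

*Case 2: $z\in\mathcal N$ is a union of several strata of $\mathcal N_n$.* Pass from $z$ to these strata by successive splits. By (1), a split in which both children keep their parent's density raises the total potential by at most $2/n$. At a jump $y$, changing the density from the parent's value $\rho$ to $U_y$ lowers the potential by
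$$\frac{w_y}{\rho}\,(\rho-U_y)\Big(\rho-\frac{\sigma_y^2}{U_y}\Big)\ \ge\ 5w_y\eta_y^2\ \ge\ \frac{5\Lambda}n .$$
Here we used $\rho\le1$, $|\rho-U_y|>5\eta_y$ and $U_y-4\eta_y\le2\sigma_y-U_y\le\sigma_y^2/U_y\le U_y$.

Let $J$ be the number of jumps strictly below $z$. Each is created by one of these splits. Each split node is a strict ancestor of one of these jumps, so there are at most $J\log_2n$ splits. Since $5\Lambda\ge2\log_2n$, the total potential does not increase. By (19),
$$\sum_{x\in\mathcal N_n,\ x\subset z}\Phi_x\le\Phi_z\le w_z(2\sigma_z+50\eta_z).$$

Summing the two cases proves (18). Finally, under (4) we have $\log(2n/\delta)\le\ell$, so (8) gives $C_1\le100\max(1,f)A^{2/3}\le50A$. By (2), this is at most $\bar C/3$. ∎

## E The three corrections are needed

We use dyadic intervals of $[0,1)$, with $b=1$, $\delta=1/4$ and $n$ large.

**(a) The exponent.** Take $f=1$ and $s=0$. Let $g$ alternate between $1$ and $-1$ on the nodes of depth $D$, where $2n\le2^D<4n$. Every shallower node has $\sigma_x=1$. Any algorithm returns at most $n$ strata, so those of depth at least $D$ cover measure at most $1/2$. Hence $L(\mathcal N_n)\ge1/(4n)$.

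The partition at depth $D$ has $\Sigma_{\mathcal N}=0$ and $W_{\mathcal N}^2\le(4n)^{2/3}$, while $\bar C$ is polylogarithmic in $n$. So a bound with last term $\bar C^2W_{\mathcal N}^2/n^\kappa$ fails for every $\kappa>5/3$.

**(b) Rounding.** Take $g=0$, $s=f=1$, symmetric $\pm1$ noise, and $n=(4^k-1)/3$. Then $a_x=w_x$. On $\xi$, no leaf of $\mathcal N^e$ is large, so $nw_y\le Q:=((6H+1)\gamma)^3$ for every leaf $y$. Thus there are at least $n/Q$ leaves, and $Q$ is polylogarithmic in $n$.

The binary digits of $n$ alternate, so $n2^{-h}$ is at distance at least $1/4$ from every positive integer when $h\ge1$. By Cauchy–Schwarz,
$$L(\mathcal N^e)-\frac1n=\sum_{y\in\mathcal N^e}\frac{(T_y-nw_y)^2}{n^2T_y}\ge\frac{|\mathcal N^e|^2}{16n^3}\ge\frac1{16nQ^2}.$$
Taking $\mathcal N=\{o\}$ shows that $L(\mathcal N_n)$ and the right side of (3) are both at most $1/n+O(\bar Cn^{-4/3})$. So $L(\mathcal N^e)$ exceeds both.

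**(c) The scale.** Take $4n\le2^D<8n$, $f=2^{D/2}$, $s=0$ and $g=f\mathbf 1_z$, where $z$ has depth $D$. Then $\sigma_o^2=1-2^{-D}$. The coarsest partition containing $z$ has $\Sigma_{\mathcal N}=0$ and $W_{\mathcal N}\le3$. So the right side of (6) is $O(n^{-7/6}\log^3n)$.

Run any algorithm on the zero function with the same inputs, and choose $z$ uniformly and independently. With probability at least $1/2$, the node $z$ contains no sample and lies strictly inside a returned stratum $x$ with $T_x\le4nw_x$. On this event the run on $g$ is identical. For $g$ we have $a_x^2\ge w_x/2$, so $L(\mathcal N_n)\ge1/(8n)$. Hence, for some $z$, (6) fails with probability at least $1/2$. A condition such as (4) is therefore necessary.
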